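\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gJ}{\mathcal{J}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\loss}{\mathsf{L}}

\begin{document}
\title{Semiparametric Inference for Discretely Observed\\ Subordinate Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
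\maketitle

\begin{abstract}
A parametric reversible diffusion is run on an independent L\'evy subordinator of unknown
law and is observed at $n$ times with fixed spacing. We ask how well its parameters can be
estimated, assuming a discrete spectrum, smooth dependence on the parameters and regular
eigenfunctions. In any dimension, the rate $n^{-1/2}$ is attainable locally uniformly if
and only if the derivative of the generator commutes with the generator in no nonzero
parameter direction. Suppose this holds, the eigenvalues are simple, and the Laplace
exponent grows faster than logarithmically. We then find the exact local minimax risk and
attain it with the Hansen--Scheinkman moment conditions, without estimating the
subordinator. For two identifiable bivariate models where the criterion fails, we determine
the minimax rate near a tempered stable subordinator, up to constants in the exponent. The
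relative speed of two Ornstein--Uhlenbeck factors cannot be estimated at rate $n^{-1/2}$.
For a bivariate Jacobi process and stability index above $1/2$, no polynomial rate is
attainable.
\end{abstract}

\noindent\emph{Keywords}: subordinate diffusions, unknown time change, estimating functions,
semiparametric efficiency, minimax rates.

\section{Introduction}\label{sec:intro}
Running a diffusion $X$ on an independent L\'evy subordinator $T$ gives a Markov process
$Y=X_T$ with state-dependent jumps. \citet{GL} develop inference for discrete observations
of such a process when $X$ is scalar and both $X$ and $T$ belong to parametric families. They
first estimate the diffusion parameters from a few moment conditions of \citet{HS} and
\citet{CHLS}. They then fit the subordinator with estimating functions built from
eigenfunctions.

The clock $T$ is never observed, so a parametric form for it is hard to justify. The appeal
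of the first step is that it needs no such form. This raises a basic question. If the law of
the clock is unknown, how much can be learned about the diffusion, and do these moment
conditions extract all of it? This paper gives a necessary and sufficient condition for
estimation at the parametric rate, an efficient estimator for scalar models, and the minimax
rates in two models where the parametric rate is lost. The rest of the introduction sets up
the model, describes the results and relates them to earlier work.

\subsection{Subordinate Diffusions with an Unknown Clock}
Let $E$ be a domain in $\mathbb R^d$ or a closed connected manifold, with volume measure
$dx$, and let $\Theta\subset\mathbb R^p$ be open. For $\theta\in\Theta$, let $X$ be an ergodic
diffusion on $E$, reversible with respect to a positive density $q_\theta$. Its generator is
self-adjoint on $L^2(q_\theta)$ and has the form
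\[
\gG_\theta f=\tfrac12\operatorname{tr}(\sigma_\theta\sigma_\theta^\top\nabla^2f)
+\mu_\theta^\top\nabla f .
\]
Here $\sigma_\theta\sigma_\theta^\top$ is positive definite, and the coefficients and their
$\theta$-derivatives are continuous. We fix a point $\bar\theta$ and write $\gG$ and $q$ for
$\gG_{\bar\theta}$ and $q_{\bar\theta}$. For $a\in\mathbb R^p$, the differential expression
$\partial_a\gG$ is obtained by differentiating the coefficients at $\bar\theta$ in the
direction $a$.

\begin{assumption}\label{as}
(1) The function $v_\theta=\sqrt{q_\theta}$ is $C^1$ in $\theta$ in the norm of $L^2(dx)$.
For some integer $N\ge1$, the operator $H_\theta=v_\theta(1-\gG_\theta)^{-N}v_\theta^{-1}$
on $L^2(dx)$ is Hilbert--Schmidt and is $C^1$ in $\theta$ in the Hilbert--Schmidt norm.

\noindent(2) There is a countable set $\gD\ni1$ of bounded $C^2$ functions, in the domain of
every $\gG_\theta$, such that for $f\in\gD$ the function $\gG_\theta f$ is bounded and is
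$C^2$ in $\theta$ in the supremum norm.

\noindent(3) There is an orthonormal basis of $C^2$ eigenfunctions,
$\gG\varphi_j=-\lambda_j\varphi_j$ with $0=\lambda_0<\lambda_1\le\cdots$, which spans a dense
subspace of $L^4(q)$ and satisfies $\|\varphi_j\|_{L^1(q)}\ge c(1+\lambda_j)^{-C}$. For each
$j$ there are $f_l\in\operatorname{span}\gD$ such that $f_l\to\varphi_j$,
$\gG f_l\to\gG\varphi_j$ and $\partial_a\gG f_l\to\partial_a\gG\varphi_j$ in $L^4(q)$ for
all $a$.
\end{assumption}

The assumption holds at every $\bar\theta$ for reversible Ornstein--Uhlenbeck (OU) processes
in any dimension, for square-root and Jacobi processes whose stationary shape parameters
exceed one, and for smooth families on closed manifolds. In each case
$-v_\theta\gG_\theta v_\theta^{-1}$ is a Schr\"odinger operator with polynomially growing
eigenvalues, whose quadratic form has a fixed domain and is smooth in $\theta$. Its resolvent
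is therefore $C^1$ in some Schatten norm, and H\"older's inequality gives (1). On a closed
manifold, take $\gD$ dense in $C^2$. In the other cases the eigenfunctions are polynomials,
and $\gD$ can consist of $1$ and the monomials multiplied by cutoffs at infinity. For Hermite
and Laguerre polynomials the $L^1$ bound follows from their asymptotics on a fixed interval
\citep[Section 8.22]{Szego}. In the remaining cases $\|\varphi_j\|_\infty$ grows
polynomially, and $\|\varphi_j\|_1\ge1/\|\varphi_j\|_\infty$.

The subordinator has drift $\gamma\ge0$, L\'evy measure $\nu$ and Laplace exponent
$\phi(\lambda)=\gamma\lambda+\int(1-e^{-\lambda t})\nu(dt)$. We observe
$Y_i=X_{T_{i\Delta}}$ for $0\le i\le n$, where $\Delta>0$ is fixed and $X_0\sim q_\theta$.
This is a stationary Markov chain with transition operator
\[
\psi(-\gG_\theta),\qquad\text{where }\psi(\lambda)=e^{-\Delta\phi(\lambda)} .
\]
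The nuisance parameter $\phi$ ranges over the set $\gS$ of all nonzero Laplace exponents. We
give $\gS$ the metric $\sup_{\lambda\ge0}|\psi_1(\lambda)-\psi_2(\lambda)|/(1+\lambda)$,
which describes weak convergence of $T_\Delta$.

\subsection{Issues and Related Literature}
\citet{HS} derive moment conditions from the fact that a generator commutes with its
transition operator. By their nature, these conditions cannot detect a perturbation of the
generator that commutes with it. \citet{CHLS} use them under an unobserved time change.
\citet{HST} and \citet{GL} study identification of scalar diffusions by spectral methods, and
the latter show that a subordinate scalar diffusion determines the generator up to a constant
factor. The choice of test functions is studied by \citet{CHLS}, \citet{Kessler} and
\citet{ASM}. The last paper compares the resulting estimators with likelihood-based ones.
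\citet{GL} optimize the weights of their second step only, and assess overall efficiency by
simulation. \citet{CT} obtain nonparametric rates for a scalar diffusion sampled at random
times of unknown law, but those times are observed.

To our knowledge, none of this work bounds the risk of all estimators when the clock is both
unobserved and unspecified. Under Assumption~\ref{as} we prove the following.
\begin{itemize}
\item[(1)] Commuting perturbations are exactly the obstruction to the parametric rate. Locally
uniform $\sqrt n$-consistent estimation is possible if and only if the Hansen--Scheinkman
conditions have a Jacobian of full rank (Theorem~\ref{thm:dich} and Lemma~\ref{lem:rank}).
For scalar diffusions this only requires the time scale to be fixed.

\item[(2)] Suppose the rank condition holds, the eigenvalues are simple and
$\phi(\lambda)/\log\lambda\to\infty$. Then these moment conditions attain the exact local
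minimax risk (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This covers scalar models with a
tempered stable subordinator, or with any subordinator that has a drift.

\item[(3)] In two dimensions an identifiable parameter can be much harder to estimate. For
bivariate OU and Jacobi models near a tempered stable clock, the minimax rate has three
regimes. It can be slightly slower than $n^{-1/2}$, polynomially slower, or slower than every
power of $n$ (Theorem~\ref{thm:rates}).
\end{itemize}

Several tools are borrowed. Local minimax risk over fixed neighborhoods is used as in
\citet{KL} and \citet{IH}. That efficient scores in mixture models tend to be unbiased under
every mixing law is familiar from \citet{Lindsay} and \citet{vdV}. We regularize the weighting
matrix as in \citet{CF}. The estimator in Section~\ref{sec:rates} starts from eigenfunction
estimating equations in the manner of \citet{KS}.

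\subsection{Organization of the Paper}
Section~\ref{sec:dich} states the criterion for estimation at rate $n^{-1/2}$.
Section~\ref{sec:est} constructs the estimator, and Section~\ref{sec:eff} proves its
asymptotic normality and efficiency. Section~\ref{sec:rates} gives the minimax rates for the
bivariate models, and Section~\ref{sec:concl} concludes. The results of Section~\ref{sec:eff}
are proved where they are stated, and the others in the appendix.

Throughout, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(q)$, and $\|\cdot\|$ is
the $L^2$ norm under the stationary law of $Y_0$ or of $(Y_0,Y_1)$. A Hilbert--Schmidt
operator on $L^2(dx)$ is identified with its kernel. The variable $Z$ is standard normal. A
\emph{loss} $\loss$ is a bounded, continuous, even function that vanishes at $0$ and is
nondecreasing on $[0,\infty)$. Constants $c,C>0$ may change from line to line.

\section{Estimability at the Parametric Rate}\label{sec:dich}
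Multiplying $\gG$ by a constant can be undone by rescaling the clock. The following examples
change the speed of only one part of the dynamics, which no change of clock can undo exactly.

\begin{example}\label{ex:ou}
Let $X$ have two independent OU components,
\[
dX^1_t=-X^1_t\,dt+\sqrt2\,dW^1_t,\qquad
dX^2_t=-(1+\theta)X^2_t\,dt+\sqrt{2(1+\theta)}\,dW^2_t,\qquad\theta>-1 .
\]
The stationary law is standard normal. The eigenfunctions $\varphi_{km}$, $0\le m\le k$, are
products of normalized Hermite polynomials of degrees $k-m$ and $m$. The eigenvalues of
$-\gG_\theta$ are $k+\theta m$.
\end{example}

\begin{example}\label{ex:jac}
On the triangle $\{x_1+x_2+x_3=1,\ x_i>0\}$, consider the Jacobi (or Wright--Fisher) generator
\[
\gG_\theta=(1+\theta)\gL_{12}+\gL_{13}+\gL_{23},\qquad
\gL_{ij}=x_ix_j(\partial_i-\partial_j)^2+(x_j-x_i)(\partial_i-\partial_j),\qquad\theta>-1 .
\]
The stationary law is uniform. The eigenfunctions $\varphi_{km}$, $0\le m\le k$, are
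normalized multiples of the classical orthogonal polynomials on the triangle
\citep{Koornwinder},
\[
(x_1+x_2)^m\,P_m^{(0,0)}\Big(\frac{x_1-x_2}{x_1+x_2}\Big)\,P^{(2m+1,0)}_{k-m}(2x_3-1).
\]
The eigenvalues of $-\gG_\theta$ are $k(k+2)+\theta m(m+1)$.
\end{example}

Both examples satisfy Assumption~\ref{as}, since $q_\theta$ and the polynomial eigenfunctions
do not depend on $\theta$. In both, $\theta$ moves the eigenvalues and nothing else. We give
this property a name.

\begin{definition}
A vector $a\in\mathbb R^p$ is a \emph{commuting direction} at $\bar\theta$ if
$\partial_a\gG$ maps every eigenspace of $\gG$ into itself.
\end{definition}

\begin{thm}\label{thm:dich}
Let Assumption~\ref{as} hold and let $\bar\phi\in\gS$.

\noindent(1) If $0$ is the only commuting direction, there are a neighborhood $U$ of
$(\bar\theta,\bar\phi)$ and estimators $\tilde\theta_n$ such that
\[
\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \sup_{(\theta,\phi)\in U}
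P_{\theta,\phi}\big(\sqrt n\,|\tilde\theta_n-\theta|>R\big)=0 .
\]
(2) If $a\ne0$ is a commuting direction, then for every neighborhood $U$ of
$(\bar\theta,\bar\phi)$, every $R>0$ and all estimators $\tilde\theta_n$,
\[
\lim_{n\to\infty}\ \sup_{(\theta,\phi)\in U}
P_{\theta,\phi}\big(\sqrt n\,|a^\top(\tilde\theta_n-\theta)|>R\big)=1 .
\]
\end{thm}

The criterion does not involve the clock. For scalar diffusions it takes a simple form.

\begin{corollary}\label{cor:scalar}
Let Assumption~\ref{as} hold and let $E$ be an interval. Then $a$ is a commuting direction if
and only if $\partial_a(\mu,\sigma^2)$ is a constant multiple of $(\mu,\sigma^2)$ at
$\bar\theta$. Hence Theorem~\ref{thm:dich}(1) applies exactly when no $a\ne0$ has this
property.
\end{corollary}

\section{A Two-Step Estimation Procedure}\label{sec:est}
\subsection{The Moment Conditions}
For $f,g\in\gD$ let
\begin{equation}\label{eq:m}
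m_{f,g}(x,y;\theta)=\gG_\theta f(x)\,g(y)-f(x)\,\gG_\theta g(y).
\end{equation}
Since $\gG_\theta$ is self-adjoint and commutes with its semigroup,
$m_{f,g}(Y_0,Y_1;\theta)$ has mean zero under $\theta$ for every clock. These are the
Hansen--Scheinkman conditions with product test functions. Enumerate them, and let $m^{(k)}$ be
the vector of the first $k$. Put
\[
F_{n,k}(\theta)=\frac1n\sum_{i=1}^n m^{(k)}(Y_{i-1},Y_i;\theta),\qquad
D_k=E\,\partial_\theta F_{n,k}(\theta),\qquad
S_k=\lim_{n\to\infty}n\operatorname{Var}F_{n,k}(\theta).
\]
The matrices $D_k$ and $S_k$ are functions of the true parameter $(\theta,\phi)$. They are
evaluated at $(\bar\theta,\bar\phi)$ unless we say otherwise.

The next lemma is a local form of the commutation property noted by \citet{HS}. For later use
we allow the clock increment to be infinite, which means that $Y_1$ is drawn from $q$
independently of $Y_0$.

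\begin{lemma}\label{lem:rank}
Let Assumption~\ref{as} hold, and let the clock increment have any law on $[0,\infty]$ that
gives positive mass to $(0,\infty)$. Then $D_ka=0$ for all $k$ if and only if $a$ is a
commuting direction. In that case $\partial_av=0$ at $\bar\theta$.
\end{lemma}

Suppose that $0$ is the only commuting direction. We can then choose $k_0$ and a compact
convex neighborhood $\Theta_0\subset\Theta$ of $\bar\theta$ such that
\begin{equation}\label{eq:id}
D_{k_0}\text{ has rank }p,\quad\text{and $\bar\theta$ is the only zero of }
\theta\mapsto E_{\bar\theta,\bar\phi}F_{n,k_0}(\theta)\text{ in }\Theta_0 .
\end{equation}
Indeed, the first condition holds for large $k_0$, and it implies the second when $\Theta_0$
is small. Any choice satisfying \eqref{eq:id} may be used. We rescale each moment function so
that it and its first two $\theta$-derivatives are bounded by one on $\Theta_0$. In the first
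step, let $\tilde\theta_n$ minimize $|F_{n,k_0}|$ over $\Theta_0$.

\begin{lemma}\label{lem:pilot}
Under Assumption~\ref{as}, there is a neighborhood of $(\bar\theta,\bar\phi)$ on which $(Y_i)$
is $\rho$-mixing at a uniform exponential rate and each $D_k$ and $S_k$ is continuous. If
\eqref{eq:id} also holds, $\tilde\theta_n$ satisfies the conclusion of
Theorem~\ref{thm:dich}(1).
\end{lemma}

\subsection{The Weighting Matrix}
In the second step, take $k=\lceil\log n\rceil$. Split the sample into blocks of length
$L=\lfloor n^{1/4}\rfloor$, and let $Z_j$ be $L^{-1/2}$ times the sum of
$m^{(k)}(Y_{i-1},Y_i;\tilde\theta_n)$ over block $j$. Let $\hat S$ be the average of the
matrices $Z_jZ_j^\top$. With $\hat W=(\hat S+k^{-1}\mathrm{Id})^{-1}$ and
$\hat D=\partial_\theta F_{n,k}(\tilde\theta_n)$, define
\begin{equation}\label{eq:est}
\hat\theta_n=\tilde\theta_n-(\hat D^\top\hat W\hat D)^{-1}\hat D^\top\hat W
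F_{n,k}(\tilde\theta_n),
\end{equation}
and set $\hat\theta_n=\tilde\theta_n$ if the inverse does not exist. No eigenfunction,
transition density or estimate of the clock is needed.

To describe the limit, let $I_k=D_k^\top(S_k+k^{-1}\mathrm{Id})^{-1}D_k$. We have
\[
a^\top I_ka=\sup_{w\in\mathbb R^k}\{2w^\top D_ka-w^\top S_kw-|w|^2/k\},
\]
so $I_k$ increases with $k$. Under \eqref{eq:id} we may therefore define
\begin{equation}\label{eq:V}
V=\lim_{k\to\infty}I_k^{-1},\qquad
\gI(a)=\lim_{k\to\infty}a^\top I_ka=\sup_{k,w}\{2w^\top D_ka-w^\top S_kw\}.
\end{equation}
From $V\le I_k^{-1}$ we get $VI_kV\le V$, and hence
\begin{equation}\label{eq:dual}
\gI(Vb)\le b^\top Vb\qquad\text{for all }b\in\mathbb R^p .
\end{equation}

\section{Asymptotic Normality and Efficiency}\label{sec:eff}
In this section $U$ ranges over neighborhoods of $(\bar\theta,\bar\phi)$ in $\Theta\times\gS$.

\begin{thm}\label{thm:upper}
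Let Assumption~\ref{as} and \eqref{eq:id} hold. Then
$\sqrt n(\hat\theta_n-\bar\theta)\to\mathcal N(0,V)$ in law under $(\bar\theta,\bar\phi)$.
For every $b\in\mathbb R^p$ and every loss $\loss$,
\[
\inf_U\ \limsup_{n\to\infty}\ \sup_{(\theta,\phi)\in U}
E_{\theta,\phi}\,\loss\big(\sqrt n\,b^\top(\hat\theta_n-\theta)\big)
\le E\,\loss\big(\sqrt{b^\top Vb}\,Z\big).
\]
\end{thm}

\begin{proof}
It suffices to bound the risk along an arbitrary sequence
$(\theta_n,\phi_n)\to(\bar\theta,\bar\phi)$. Let $D$, $S$ and $I$ denote $D_k$, $S_k$ and
$I_k$ at $(\theta_n,\phi_n)$ with $k=\lceil\log n\rceil$, and let
$W=(S+k^{-1}\mathrm{Id})^{-1}$. Monotonicity in $k$ and Lemma~\ref{lem:pilot} show that
$I^{-1}$ is bounded and that $\limsup_n b^\top I^{-1}b\le b^\top Vb$.

By mixing and the bounds on the moment functions, each entry of $\hat D-D$ is
$O_P(n^{-1/2})$. Each entry of $\hat S$, computed with $\theta_n$ in place of
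$\tilde\theta_n$, has bias $O(1/L)$ and standard deviation $O(L^{3/2}n^{-1/2})$. Using
$\tilde\theta_n$ changes it by $O_P(Ln^{-1/2})$. These bounds are uniform over the entries, so
$\hat D-D$ and $\hat S-S$ are $O_P(n^{-1/9})$ in norm. The norms of $W$ and $\hat W$ are at
most $k$. Taylor's formula gives
$F_{n,k}(\tilde\theta_n)=F_{n,k}(\theta_n)+\hat D(\tilde\theta_n-\theta_n)+O_P(k/n)$.
Substituting in \eqref{eq:est},
\[
\sqrt n\,b^\top(\hat\theta_n-\theta_n)=-\sqrt n\,w_n^\top F_{n,k}(\theta_n)+o_P(1),
\qquad w_n=WDI^{-1}b .
\]
The summands on the right are centered, exponentially mixing and bounded by a power of
$\log n$. The variance of the normalized sum is $w_n^\top Sw_n+o(1)$, and
$w_n^\top Sw_n\le w_n^\top W^{-1}w_n=b^\top I^{-1}b$.

Split the sum into blocks of length about $n^{1/3}$, separated by gaps of length about
$n^{1/6}$. The gaps contribute $o_P(1)$. The blocks are asymptotically independent, and each
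normalized block sum is uniformly $o(1)$. Lindeberg's theorem gives a centered normal limit
along every subsequence on which the variance converges. This proves the risk bound.

For the constant sequence $(\bar\theta,\bar\phi)$ we also have $w_n^\top DVb=b^\top Vb$. By
\eqref{eq:V} and \eqref{eq:dual}, $2b^\top Vb-w_n^\top Sw_n\le b^\top Vb$. Thus
$w_n^\top Sw_n\to b^\top Vb$, and the first claim follows.
\end{proof}

The main result of this section is the matching lower bound.

\begin{thm}\label{thm:lower}
Let Assumption~\ref{as} hold and let $0$ be the only commuting direction. Suppose that the
eigenvalues of $\gG$ are simple, as they are when $E$ is an interval, and that
\begin{equation}\label{eq:hw}
\bar\phi(\lambda)/\log\lambda\to\infty\qquad\text{as }\lambda\to\infty .
\end{equation}
Then for every $U$, every $b\in\mathbb R^p$, every loss $\loss$ and all estimators
$\check\theta_n$,
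\[
\liminf_{n\to\infty}\ \sup_{(\theta,\phi)\in U}
E_{\theta,\phi}\,\loss\big(\sqrt n\,b^\top(\check\theta_n-\theta)\big)
\ge E\,\loss\big(\sqrt{b^\top Vb}\,Z\big).
\]
\end{thm}

The proof uses an auxiliary model. For $\kappa\in(0,1)$, the \emph{$\kappa$-refreshed chain}
replaces each transition, with probability $\kappa$, by an independent draw from $q_\theta$.
Its pair $(Y_0,Y_1)$ has density $Q(x,y)=v(x)\Psi(x,y)v(y)$, where $v=v_\theta$ and
\[
\Psi=(1-\kappa)\,v\,\psi(-\gG_\theta)\,v^{-1}+\kappa\,v\otimes v .
\]
The operator $\Psi$ is Hilbert--Schmidt when $\phi$ satisfies \eqref{eq:hw}. Since
$\Psi\ge\kappa\,v\otimes v$ pointwise, every Hilbert--Schmidt kernel $A$ satisfies
\begin{equation}\label{eq:hs}
\|A/\Psi\|\le\kappa^{-1/2}\|A\|_{\HS}.
\end{equation}
Let $\mathcal H$ be the space of functions $h(\lambda)=\int_0^\infty(1-e^{-\lambda t})\omega(t)dt$
with $\omega$ bounded and compactly supported. For $\epsilon>0$ put
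\[
\phi_\epsilon(\lambda)=\bar\phi(\lambda)+\epsilon\lambda+\epsilon\lambda/(1+\lambda).
\]
This adds the drift $\epsilon$ and the L\'evy density $\epsilon e^{-t}$. Hence $\phi_\epsilon$
satisfies \eqref{eq:hw}, and $\phi_\epsilon+uh\in\gS$ for $h\in\mathcal H$ and small $|u|$.
Finally, let $\gF_\theta$ be the space of Hilbert--Schmidt operators that are functions of
$H_\theta$ and annihilate $v_\theta$.

\begin{lemma}\label{lem:lan}
Let Assumption~\ref{as} hold, let $\phi$ satisfy \eqref{eq:hw}, and let $h\in\mathcal H$.
Suppose the path $(\theta+ua,\phi+uh)$ stays in $\Theta\times\gS$ for small $|u|$. Consider the
$\kappa$-refreshed chain along this path, and put $s=2\partial_av/v$.

\noindent(1) The operator $\Psi_u$ is differentiable at $u=0$ in Hilbert--Schmidt norm, with
derivative $\dot\Psi=\partial_a\Psi-A_h$, where $A_h=\Delta\,v\,h(-\gG_\theta)v^{-1}\Psi$.
The operator $\partial_a\Psi$ is continuous in $\theta$, and $\{A_h:h\in\mathcal H\}$ is dense
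in $\gF_\theta$.

\noindent(2) The pair density is differentiable in quadratic mean, with score
\[
\ell(x,y)=\tfrac12s(x)+\tfrac12s(y)+\dot\Psi(x,y)/\Psi(x,y).
\]
Moreover, for the refreshed chain, $D_ka=-E[m^{(k)}\ell]$ for all $k$.

\noindent(3) Suppose $U$ contains the ball of radius $2\kappa$ around $(\theta,\phi)$. If
$\iota>0$ and $\iota\ge\|\ell\|^2-\|s\|^2$, then the limit inferior in
Theorem~\ref{thm:lower} is at least $E\,\loss(b^\top a\,Z/\sqrt\iota)$.
\end{lemma}

\begin{proof}
(1) The eigenvalue $1$ of $H_\theta$ is isolated, locally uniformly in $\theta$. So we may
write $\Psi=v\otimes v+(1-\kappa)G(H_\theta)$, where $G(z)$ is $\psi(z^{-1/N}-1)$ multiplied
by a smooth cutoff that vanishes near $z=1$. By \eqref{eq:hw}, $\psi$ and $\psi'$ decay faster
than every power. Thus $G\in C^1[0,1]$ and $G(0)=0$.

For self-adjoint Hilbert--Schmidt operators with spectra in $[0,1]$, expansion in their two
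eigenbases gives the well-known bound
\[
\|G(H_1)-G(H_2)\|_{\HS}\le\|G'\|_\infty\|H_1-H_2\|_{\HS}.
\]
Approximating $G$ in $C^1$ by polynomials, we see that $G(H_\theta)$ is $C^1$ in $\theta$, and
that its derivative depends continuously on $G\in C^1$. Along the path, $G$ is differentiable
in $u$ as an element of $C^1$. This gives the formula for $\dot\Psi$.

The uniform closure of $\mathcal H$ contains $1-e^{-j\lambda}$ for every integer $j\ge1$. By
the Weierstrass theorem it contains all continuous functions on $[0,\infty]$ that vanish at
$0$. So the closure of $\{A_h\}$ contains every spectral projection of $H_\theta$ for an
eigenvalue other than $1$, and these span a dense subspace of $\gF_\theta$.

(2) The function $\rho(t,t')=|t-t'|/(t+t')=\tanh(\frac12|\log(t/t')|)$ satisfies
$\rho(t_1t_2,t_1't_2')\le\rho(t_1,t_1')+\rho(t_2,t_2')$ and
$(\sqrt t-\sqrt{t'})^2\le(t+t')\rho(t,t')^2$. Using also $Q_u\le\Psi_u^2/\kappa$, we obtain
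\[
\tfrac13\big(\sqrt{Q_u}-\sqrt{Q_0}\big)^2\le(Q_u+Q_0)
\Big[\frac{(v_u-v_0)^2}{q_u+q_0}(x)+\frac{(v_u-v_0)^2}{q_u+q_0}(y)\Big]
+\frac{(\Psi_u-\Psi_0)^2}{\kappa}.
\]
Divide by $u^2$. Every sequence $u\to0$ has a subsequence along which all the difference
quotients converge almost everywhere. The right side has integral
$u^{-2}(2\|v_u-v_0\|_{L^2(dx)}^2+\kappa^{-1}\|\Psi_u-\Psi_0\|_{\HS}^2)$, which converges to the
integral of its limit. The generalized dominated convergence theorem gives
$(\sqrt{Q_u}-\sqrt{Q_0})/u\to\frac12\ell\sqrt{Q_0}$ in $L^2$. Differentiating
$\iint m^{(k)}(\cdot\,;\theta+ua)Q_u=0$ gives the identity for $D_ka$.

(3) The transition density $\pi_u=Q_u/q_u(x)$ satisfies
$v_0(x)\sqrt{\pi_u}=\sqrt{Q_u}-(v_u-v_0)(x)\sqrt{\pi_u}$. By (2) it is differentiable in
quadratic mean under the stationary law, with score $\ell-s(x)$. This score has conditional
mean zero, so its second moment is $\|\ell\|^2-\|s\|^2$. A stationary ergodic Markov chain
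with such a transition density, and with an initial law continuous in total variation, is
locally asymptotically normal with this second moment as its information
\citep[Chapter 2]{Roussas}. The H\'ajek--Le Cam minimax theorem
\citep[Theorem II.12.1]{IH} gives the stated bound over the refreshed chains on the path. It
remains valid with a larger information $\iota$, since one may add an independent Gaussian
observation of $u$.

It remains to pass to genuine subordinators. Add to $\phi+uh$ jumps of size $t$ at rate
$-\Delta^{-1}\log(1-\kappa)$. This moves the parameter by at most $\kappa$, so it stays in $U$
for small $|u|$. As $t\to\infty$, the corresponding kernel converges to $\Psi_u$ in
Hilbert--Schmidt norm. The pair densities therefore converge in $L^1$, and for each fixed $n$
the laws of the data converge in total variation. So the risk at each refreshed chain is at
most the supremum of the risk over $U$.
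\end{proof}

We record one more fact. Suppose $r\in L^2(Q)$ is orthogonal to every $m_{f,g}$ at
$\bar\theta$. The $L^4$ approximation in Assumption~\ref{as}(3) lets us take $f=\varphi_i$ and
$g=\varphi_j$, and so
\begin{equation}\label{eq:diag}
E[r(Y_0,Y_1)\varphi_i(Y_0)\varphi_j(Y_1)]=0\qquad\text{whenever }\lambda_i\ne\lambda_j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $b^\top Vb>0$. Let $a=Vb$, so that $\gI(a)\le b^\top Vb=b^\top a$. By
Lemma~\ref{lem:lan}(3), it suffices to find, for arbitrarily small $\kappa$ and $\epsilon$,
paths through $(\bar\theta,\phi_\epsilon)$ in direction $a$ whose information exceeds $\gI(a)$
by arbitrarily little. For any law of the clock increment, define
\[
\gJ=\sup_{k,w}\big\{2w^\top D_ka-\|w^\top m^{(k)}\|^2\big\}.
\]

\emph{Step 1: for the clock $\bar\phi$, $\gJ\le\gI(a)+\|s\|^2$.}
Let $m=w^\top m^{(k)}$ and $\bar m(x)=E[m\mid Y_0=x]$. Since $\bar m$ is centered,
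Assumption~\ref{as}(3) gives $f_l\in\operatorname{span}\gD$ with $\gG f_l\to\bar m$ in
$L^2(q)$. The moment function $m_{f_l,1}=\gG_\theta f_l(x)$ has mean derivative
$-\langle\gG f_l,s\rangle$ in direction $a$. The long-run variance is continuous in $L^2$ by
mixing, and $m-\bar m$ is a martingale difference. Inserting $m-m_{f_l,1}$ in \eqref{eq:V} and
letting $l\to\infty$,
\[
\gI(a)\ge2w^\top D_ka+2\langle\bar m,s\rangle-\|m\|^2+\|\bar m\|^2
\ge2w^\top D_ka-\|m\|^2-\|s\|^2 .
\]

\emph{Step 2: refreshing.} The expression inside the supremum defining $\gJ$ is affine in the
pair law. For an independent pair the score is $s(x)+s(y)$, so $\gJ\le2\|s\|^2$. The value
$\gJ_\kappa$ for the $\kappa$-refreshed chain therefore satisfies
\begin{equation}\label{eq:Jk}
\gJ_\kappa\le\gI(a)+(1+\kappa)\|s\|^2 .
\end{equation}
Let $\ell$ be the score of this chain for $h=0$. Write $\ell=m^*+r$, where $m^*$ is the
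projection of $\ell$ on the closed span of the moment functions. By Lemma~\ref{lem:lan}(2),
$\|m^*\|^2=\gJ_\kappa$.

Put $c_j=E[r\,\varphi_j(Y_0)\varphi_j(Y_1)]$, so that $c_0=0$. The eigenvalues are simple and
the eigenfunctions span a dense subspace of $L^4(q)$. Hence \eqref{eq:diag} gives
$E[r\,f(Y_0)\varphi_j(Y_1)]=c_j\langle f,\varphi_j\rangle$ for all $f\in L^4(q)$. Taking
$f=\operatorname{sgn}\varphi_j$,
\begin{equation}\label{eq:cj}
|c_j|\le\|r\|/\|\varphi_j\|_{L^1(q)}\le C(1+\lambda_j)^C .
\end{equation}

\emph{Step 3: absorbing $r$ into the clock.} Starting from $Y_1$, run the diffusion for an
independent extra time with Laplace transform
$\chi_\epsilon=e^{-\Delta(\phi_\epsilon-\bar\phi)}$, and call the endpoint $Y_1'$. Then
$(Y_0,Y_1')$ has the pair law of the $\kappa$-refreshed chain with clock $\phi_\epsilon$. Its
kernel is $\Psi_\epsilon=\Psi\Xi_\epsilon$, where $\Xi_\epsilon=v\chi_\epsilon(-\gG)v^{-1}$.
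Let $\ell_\epsilon$ be its score for $h=0$, and write $E'$ for conditional expectation given
$(Y_0,Y_1')$. The triple $(Y_0,Y_1,Y_1')$ has density $v(x)\Psi(x,y)\Xi_\epsilon(y,z)v(z)$, so
\[
\ell_\epsilon-E'\ell=\tfrac12E'[s(Y_1')-s(Y_1)]
+\frac{\partial_a\Psi_\epsilon-(\partial_a\Psi)\Xi_\epsilon}{\Psi_\epsilon}(Y_0,Y_1').
\]
Let $\epsilon\to0$ with $\kappa$ fixed. Then $\Xi_\epsilon$ tends strongly to the identity.
By \eqref{eq:hw}, the function $G$ in the proof of Lemma~\ref{lem:lan}(1) converges in $C^1$,
so $\partial_a\Psi_\epsilon\to\partial_a\Psi$ in Hilbert--Schmidt norm. With \eqref{eq:hs},
this gives $\|\ell_\epsilon-E'\ell\|\to0$.

Now define
\[
A=\sum_{j\ge1}c_j\chi_\epsilon(\lambda_j)\,(v\varphi_j)\otimes(v\varphi_j).
\]
By \eqref{eq:cj} and $\chi_\epsilon(\lambda)\le e^{-\Delta\epsilon\lambda}$, we have
$A\in\gF_{\bar\theta}$. The functions $E'r$ and $A/\Psi_\epsilon$ have the same inner product
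with every $\varphi_i(Y_0)\varphi_j(Y_1')$. By density in $L^4(q)$ the same holds for all
products of bounded functions, so $E'r=A/\Psi_\epsilon$.

By Lemma~\ref{lem:lan}(1) and \eqref{eq:hs}, we can choose $h$ so that the score of the path
$(\bar\theta+ua,\phi_\epsilon+uh)$ is arbitrarily close to
\[
\ell_\epsilon-A/\Psi_\epsilon=E'm^*+(\ell_\epsilon-E'\ell).
\]
By \eqref{eq:Jk}, the information of this path is at most
$\gJ_\kappa-\|s\|^2+o(1)\le\gI(a)+\kappa\|s\|^2+o(1)$. Letting $\epsilon\to0$ and then
$\kappa\to0$ completes the proof.
\end{proof}

\section{Minimax Rates for Two Bivariate Models}\label{sec:rates}
Theorem~\ref{thm:dich}(2) applies to Examples~\ref{ex:ou} and~\ref{ex:jac}. We now find out how
much is lost. In both examples the eigenvalues have the form
\[
\lambda_{km}(\theta)=\xi_k+\theta\zeta_m,\qquad 0\le m\le k,\qquad \xi_k\sim k^{\varrho},
\]
with $\varrho=1$ for the OU model and $\varrho=2$ for the Jacobi model.

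Let $\bar\phi$ be tempered stable, with drift $\gamma\ge0$ and L\'evy measure
$\bar\nu(dt)=C_0t^{-1-\alpha}e^{-\eta t}dt$, where $0<\alpha<1$ and $C_0,\eta>0$. Put
$\alpha_*=\alpha$ if $\gamma=0$, and $\alpha_*=1$ if $\gamma>0$. Then $\bar\phi(\xi_k)$ is of
order $k^\beta$, where
\[
\beta=\varrho\,\alpha_*\in(0,2].
\]
Fix any $\epsilon_0>0$. Let $\gC$ be the set of Laplace exponents with drift $\gamma$ whose
L\'evy measure satisfies $|\nu-\bar\nu|((0,\infty))\le\epsilon_0$. The minimax risk is
\[
R_n=\inf_{\check\theta_n}\ \sup_{\theta\in[0,1/2],\ \phi\in\gC}
E_{\theta,\phi}|\check\theta_n-\theta| .
\]

\begin{thm}\label{thm:rates}
In Examples~\ref{ex:ou} and~\ref{ex:jac} there are constants $c,C>0$ such that the following
hold for all large $n$.

\noindent(1) If $\beta<1$, then
$n^{-1/2}\exp\{c(\log n)^\beta\}\le R_n\le n^{-1/2}\exp\{C(\log n)^\beta\}$.

\noindent(2) If $\beta=1$, then $n^{-1/2+c}\le R_n\le n^{-c}$.

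\noindent(3) If $\beta>1$, then
$\exp\{-C(\log n)^{(1+\beta)/(2\beta)}\}\le R_n\le\exp\{-c(\log n)^{(1+\beta)/(2\beta)}\}$.
\end{thm}

In every case $R_n\to0$, so $\theta$ is identified. If the clock were known, a single
eigenvalue of the transition operator would give $\theta$ at rate $n^{-1/2}$. The whole loss
comes from a finite perturbation of the L\'evy measure, however small.

Consider the driftless inverse Gaussian clock used by \citet{GL}, for which $\alpha=1/2$. In
the OU model, $\log(\sqrt nR_n)$ is of order $\sqrt{\log n}$. In the Jacobi model, a power of
$n$ is lost. If $\alpha>1/2$ or $\gamma>0$, the risk in the Jacobi model decays more slowly
than every power of $n$.

The reason is that for small $\theta$ the eigenvalues form tight clusters around the points
$\xi_k$. Changing $\theta$ stretches each cluster. A small change of the L\'evy measure can
undo this stretching on the first $M$ clusters, and the higher clusters are barely visible in
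the data.

\section{Conclusions}\label{sec:concl}
Under Assumption~\ref{as}, the Hansen--Scheinkman conditions decide whether a diffusion with an
unknown L\'evy clock can be estimated locally uniformly at the parametric rate. When it can,
and the eigenvalues are simple and \eqref{eq:hw} holds, they also give an efficient estimator.
When it cannot, the parameter may still be identified, but the rate depends on how fast the
eigenvalues and the Laplace exponent grow.

Some questions remain open. Theorem~\ref{thm:lower} does not cover gamma or driftless compound
Poisson clocks, although Theorems~\ref{thm:dich} and~\ref{thm:upper} do. We have not
determined the constants in the exponents of Theorem~\ref{thm:rates}. Finally, the moment
conditions remain valid for clocks with dependent increments, such as those producing
stochastic volatility, but we do not know the efficiency bound at such a clock.

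\appendix
\section{Proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:rank}.}
Let $B=\partial_a\gG$ and $s=2\partial_av/v$. Let $P=\psi(-\gG)$ be the transition operator,
where $\psi$ is the Laplace transform of the increment and $\psi(0)=1$. The function $\psi$ is
strictly decreasing. The entry of $D_ka$ belonging to $m_{f,g}$ is
\begin{equation}\label{eq:Da}
\langle Bf,Pg\rangle-\langle Pf,Bg\rangle .
\end{equation}
Differentiating the symmetry relation of $\gG_\theta$ gives
\begin{equation}\label{eq:sym}
\langle Bf,g\rangle-\langle f,Bg\rangle=\langle f\,\gG g-g\,\gG f,\ s\rangle .
\end{equation}
By Assumption~\ref{as}(3), we may pass to eigenfunctions in both expressions. In particular,
\eqref{eq:sym} gives $\langle B\varphi_j,1\rangle=\lambda_j\langle\varphi_j,s\rangle$.

The left side of this identity vanishes if $a$ is commuting. It also vanishes if all $D_ka$ are
zero, by \eqref{eq:Da} with $g=1$. Since $\langle1,s\rangle=0$, either hypothesis gives $s=0$.
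Then \eqref{eq:sym} shows that $B$ is symmetric on the span of $\gD$ and the eigenfunctions.

If all $D_ka$ vanish, \eqref{eq:Da} gives
$(\psi(\lambda_j)-\psi(\lambda_i))\langle B\varphi_i,\varphi_j\rangle=0$, so $a$ is commuting.
Conversely, if $a$ is commuting, choose an eigenbasis with $B\varphi_j=e_j\varphi_j$. Then
$\langle Bf,Pg\rangle=\sum_je_j\psi(\lambda_j)\langle f,\varphi_j\rangle\langle g,\varphi_j\rangle$.
This is symmetric in $f$ and $g$, so \eqref{eq:Da} vanishes.\qed

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:pilot}.}
Since $H_\theta$ is continuous, so is the spectral gap $\lambda_1(\theta)$. The maximal
correlation of the chain at lag $l$ is $\psi(\lambda_1(\theta))^l$, which gives uniform mixing
near $(\bar\theta,\bar\phi)$.

Let $\Psi=v_\theta\psi(-\gG_\theta)v_\theta^{-1}$. The operator $\Psi H_\theta$ is obtained by
applying the continuous function $z\,\psi(z^{-1/N}-1)$ to $H_\theta$. This function depends
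continuously on $\phi$ in the supremum norm on $[0,1]$, so $\Psi H_\theta$ is norm continuous
in $(\theta,\phi)$. As $H_\theta$ has dense range and $\Psi$ is a contraction, $\Psi$ is
strongly continuous. For bounded $f_i$, the expectation
$E\prod_{i=0}^lf_i(Y_i)=\int vf_0\Psi f_1\cdots\Psi f_lv\,dx$ is therefore continuous.
Together with uniform mixing, this proves the continuity of $D_k$ and $S_k$.

Write $F_n=F_{n,k_0}$ and $\bar F=E_{\bar\theta,\bar\phi}F_n$. By mixing and the derivative
bounds, $F_n$ and $\partial_\theta F_n$ are within $o_P(1)$ of their means, uniformly on
$\Theta_0$ and uniformly in the true parameter. These means tend uniformly to $\bar F$ and
$\partial_\theta\bar F$ as the true parameter tends to $(\bar\theta,\bar\phi)$.

Choose a small ball $\Theta_1$ around $\bar\theta$, and then a small neighborhood $U$. By
\eqref{eq:id}, with probability tending to one uniformly on $U$, we have
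$\tilde\theta_n\in\Theta_1$ and $|F_n(\vartheta)-F_n(\theta)|\ge c|\vartheta-\theta|$ for all
$\vartheta\in\Theta_1$. On this event
$|\tilde\theta_n-\theta|\le2|F_n(\theta)|/c$, and $E|F_n(\theta)|^2\le C/n$.\qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:dich}.}
Part (1) follows from Lemmas~\ref{lem:rank} and~\ref{lem:pilot}.

For (2), fix $\kappa$ and $\epsilon$ so small that $U$ contains the ball of radius $3\kappa$
around $(\bar\theta,\phi_\epsilon)$. Let $\Psi_t$ be the kernel of the $\kappa$-refreshed chain
at $(\theta_t,\phi_\epsilon)$, where $\theta_t=\bar\theta+ta$, and let a prime denote
differentiation in $t$. By Lemmas~\ref{lem:rank} and~\ref{lem:lan}(2), at $t=0$ we have $s=0$,
and the score $\Psi_0'/\Psi_0$ is orthogonal to all moment functions. So \eqref{eq:diag} gives
\begin{equation}\label{eq:block}
\Psi_0'=\sum_z\Pi_0^z\,\Psi_0'\,\Pi_0^z
\end{equation}
in Hilbert--Schmidt norm. Here $z$ runs over the distinct eigenvalues of $\Psi_0$, which are
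all positive, and $\Pi_0^z$ are the spectral projections.

The blocks in \eqref{eq:block} need not be functions of $\Psi_0$. We show that they are limits
of functions of $\Psi_t$. Fix $z$, and let $\Pi_t$ be the Riesz projection of $\Psi_t$ for a
small circle around $z$. For small $t$ it is differentiable and has constant finite rank. The
operator $A_t=(\Psi_t-z)\Pi_t$ belongs to $\gF_{\theta_t}$. Since $A_0=0$ and $A_t=\Pi_tA_t$,
\[
\lim_{t\to0}A_t/t=\Pi_0A_0'=\Pi_0\big(\Psi_0'\Pi_0+(\Psi_0-z)\Pi_0'\big)=\Pi_0\Psi_0'\Pi_0 .
\]
The ranks are bounded, so the convergence holds in Hilbert--Schmidt norm. Truncating
\eqref{eq:block} and using the continuity of $\Psi_t'$, we find that the distance from
$\Psi_t'$ to $\gF_{\theta_t}$ tends to zero as $t\to0$. The norm of $s$ at $\theta_t$ also
tends to zero.

Let $\iota>0$. By Lemma~\ref{lem:lan}(1) and \eqref{eq:hs}, there are a small $t$ and an
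$h\in\mathcal H$ such that the path $(\theta_t+ua,\phi_\epsilon+uh)$ has $\|\ell\|^2\le\iota$.
Apply Lemma~\ref{lem:lan}(3) with $b=a$ and a loss $\loss\le1_{\{|x|>R\}}$ that tends to one at
infinity. Letting $\iota\to0$ proves (2).\qed

\bigskip
\noindent\textbf{Proof of Corollary~\ref{cor:scalar}.}
A multiple of $\gG$ preserves its eigenspaces. Conversely, let $a$ be commuting, and write
$\partial_a\gG=\rho(x)\gG+\chi(x)\partial_x$ with $\rho$ and $\chi$ continuous. The eigenvalues
of a scalar diffusion are simple, so $\partial_a\gG\varphi_j=e_j\varphi_j$ for some constants
$e_j$. This reads
\[
\chi\varphi_j'=(e_j+\lambda_j\rho)\varphi_j .
\]
The zeros of $\varphi_j$ are simple, so $\chi$ vanishes at each of them. Since
$\lambda_j\to\infty$, Sturm's comparison theorem shows that the union of these zero sets is
dense. Hence $\chi=0$. The equation for $j=1$ and continuity then give
$\rho=-e_1/\lambda_1$.\qed

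\bigskip
We turn to Theorem~\ref{thm:rates}. Rescaling $\gamma$, $C_0$ and $\epsilon_0$, we take
$\Delta=1$. Uniformly over $\phi\in\gC$,
\begin{equation}\label{eq:class}
|\phi-\bar\phi|\le2\epsilon_0\ \text{ on }\{\operatorname{Re}\lambda\ge0\},\qquad
|\phi'(\lambda)-\bar\phi'(\lambda)|\le\epsilon_0/\lambda\ \text{ for }\lambda>0 .
\end{equation}
By concavity, $\phi(1)\ge\phi(\lambda)/\lambda\ge c$ for a large fixed $\lambda$. So the chains
are uniformly exponentially $\rho$-mixing. The next lemma reduces the problem to the
eigenvalues $\psi(\lambda_{km}(\theta))$ of the transition operator.

\begin{lemma}\label{lem:seq}
(1) Let $\theta_0,\theta_1\in[0,1/2]$ and $\phi_0\in\gC$, and put
$\delta^2=\sum_{k,m}[\psi_0(\lambda_{km}(\theta_0))-\bar\psi(\lambda_{km}(\theta_1))]^2$.
The squared total variation distance between the laws of the data under $(\theta_0,\phi_0)$ and
$(\theta_1,\bar\phi)$ is at most $n(\log n)^C\delta^2+C/n$ for large $n$.

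\noindent(2) There is an estimator $(\check\theta,\check\phi)\in[0,1/2]\times\gC$ such that,
uniformly over $[0,1/2]\times\gC$ and for large $n$,
\[
E_{\theta,\phi}\max_{m\le k\le(\log n)^2}
\big|\check\psi(\lambda_{km}(\check\theta))-\psi(\lambda_{km}(\theta))\big|
\le n^{-1/2}(\log n)^C .
\]
\end{lemma}

\begin{proof}
(1) Let $p_0$ and $p_1$ be the two pair densities with respect to $q\otimes q$. Their distance
in $L^2(q\otimes q)$ is $\delta$. Let $E_n=\{|x|^2\le4\log n\}$ in the OU model and $E_n=E$ in
the Jacobi model, so that $q(E_n^c)\le n^{-2}$.

For $t\ge t_n=2\log\log n$ and large $n$, the transition density of $X$ with respect to $q$ is
at least $1/2$ on $E_n^2$. In the OU model this follows from Mehler's formula. In the Jacobi
model it follows from the eigenfunction expansion and the polynomial growth of
$\|\varphi_{km}\|_\infty$. Under $\bar\phi$ we have
$P(T_1\ge t_n)\ge1-e^{-\bar\nu[t_n,\infty)}$. Hence $p_1\ge(\log n)^{-C}$ on $E_n^2$.

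Compare each chain with the stationary chain whose pair density is $(p_0+p_1)/2$. Bounding the
Kullback--Leibler divergence of one transition by its $\chi^2$ divergence, we find that both
divergences are at most
\[
n\iint\frac{(p_0-p_1)^2}{2(p_0+p_1)}\,q\otimes q\le n(\log n)^C\delta^2+2/n .
\]
Pinsker's inequality and the triangle inequality give (1).

(2) The statistic
\[
\frac1{n\|\varphi_{km}\|_{L^1(q)}}\sum_{i=1}^n
\operatorname{sgn}\varphi_{km}(Y_{i-1})\,\varphi_{km}(Y_i)
\]
has mean $\psi(\lambda_{km}(\theta))$ and variance at most $C(1+k)^C/n$. Choose
$(\check\theta,\check\phi)$ to minimize, within $1/n$, the largest discrepancy from these
statistics over $m\le k\le(\log n)^2$. The choice can be made in a countable set, and hence
measurably. The triangle inequality gives (2).
\end{proof}

For the lower bounds we need a change of clock that imitates a stretching of the clusters. For
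$0<u\le1$ put
\[
G_k(\lambda)=\bar\phi\big(\lambda+u(\lambda-\xi_k)\big)-\bar\phi(\lambda).
\]
Since $|\bar\phi'|\le\bar\phi'(0)<\infty$ on the right half-plane, we have
$|G_k(\lambda)|\le Cu|\lambda-\xi_k|$ for $k\ge1$, both for real $\lambda\ge\xi_k$ and on the
disc $|\lambda-\xi_k|\le1/4$.

\begin{lemma}\label{lem:interp}
There are constants $K,K'\ge1$ with the following property. Let $r$ and $M$ be positive
integers with $rM\le2\xi_M$, and put $A=ue^{3KrM}$. Then there is a real function $\omega$,
supported in $[0,K']$ and bounded by $A$, whose Laplace transform $h$ satisfies
\[
|h(\lambda)|\le A\exp(-KrM\operatorname{Re}\lambda/\xi_M)\qquad
\text{for }\operatorname{Re}\lambda\ge0 .
\]
Moreover, $h-G_k$ has a zero of order at least $r$ at $\xi_k$ for $1\le k\le M$, and $h$ has
such a zero at $\xi_k$ for $k=0$ and for $M<k\le8M$.
\end{lemma}

\begin{proof}
Let $\Lambda=\xi_M$, $t_0=KrM/\Lambda$ and
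$h_0(\lambda)=e^{-t_0\lambda}(1-e^{-\lambda})/\lambda$. Use the variable
$z=e^{-\lambda/\Lambda}$, with nodes $z_l=e^{-\xi_l/\Lambda}\in[e^{-64},1]$ for
$0\le l\le8M$. Put $\Omega(z)=\prod_l(z-z_l)^r$. For $1\le k\le M$, regard $f_k=G_k/h_0$ as a
function of $z$ near $z_k$, and let $g_k$ be the principal part of $f_k/\Omega$ at $z_k$. Then
\[
P(z)=\Omega(z)\sum_{k=1}^Mg_k(z)=\sum_jP_jz^j
\]
is a real polynomial of degree less than $9rM$. The function
$h(\lambda)=h_0(\lambda)P(e^{-\lambda/\Lambda})$ has the required zeros. It is the Laplace
transform of $\omega=\sum_jP_j1_{[t_0+j/\Lambda,\ t_0+j/\Lambda+1]}$, which is supported in
$[0,2K+19]$. It remains to prove $\sum_j|P_j|\le A$.

We have $|z_k-z_l|\ge c(|k-l|/M)^\varrho$ and $k!\,(8M-k)!\ge(4M/e)^{8M}$. Hence
$\prod_{l\ne k}|z_k-z_l|\ge e^{-CM}$. For a small fixed $c_0$, the circle $|z-z_k|=c_0/\Lambda$
has radius at most half the distance from $z_k$ to any other node, and on it
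$|\lambda-\xi_k|\le1/4$. On this circle $|\Omega|\ge e^{-CrM}$ and
$|f_k|\le Cu\Lambda e^{2KrM}$.

Cauchy's formula for $g_k$ now gives $|P|\le\frac12ue^{(2K+C_1)rM}$ on $|z|=2$, where $C_1$
does not depend on $K$. Since $\sum_j|P_j|\le2\max_{|z|=2}|P|$, it suffices to take
$K=\max(C_1,1)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:rates}: lower bounds.}
Take $h$ from Lemma~\ref{lem:interp}. Since $h(0)=0$, the function $\phi_0=\bar\phi+h$ has
L\'evy measure $\bar\nu(dt)-\omega(t)dt$. The density of $\bar\nu$ is bounded below on
$(0,K']$, so $\phi_0\in\gC$ once $A$ is small. Let $0<\theta_0\le1/(4\zeta_{8M})$ and
$\theta_1=(1+u)\theta_0$. Then
\[
\phi_0(\lambda_{km}(\theta_0))-\bar\phi(\lambda_{km}(\theta_1))
=(h-G_k)(\xi_k+\theta_0\zeta_m).
\]
This vanishes for $k=0$. For $1\le k\le8M$ we apply Schwarz's lemma on the disc
$|\lambda-\xi_k|\le1/4$, and for $k>8M$ we use $\xi_k\ge8\xi_M$. The absolute value is at most
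\[
\begin{cases}
CA(4\theta_0\zeta_m)^r, & 1\le k\le M,\\
A(4\theta_0\zeta_m)^r+Cu\theta_0\zeta_m, & M<k\le8M,\\
ue^{-5KrM}+Cu\theta_0\zeta_m, & k>8M .
\end{cases}
\]
Both transition eigenvalues with index $(k,m)$ are at most $Ce^{-ck^\beta}$. So, for some
$c_1\in(0,1]$, the quantity $\delta$ of Lemma~\ref{lem:seq}(1) satisfies
\begin{equation}\label{eq:delta}
\delta\le Cu\Big[e^{3KrM}(4\theta_0\zeta_{8M})^r
+\big(\theta_0+e^{-5KrM}\big)e^{-c_1M^\beta}\Big].
\end{equation}
Whenever $A\to0$ and $n(\log n)^C\delta^2\to0$, Le Cam's two-point inequality gives
$R_n\ge c\,u\theta_0$.

Suppose $\beta\le1$. Take $r=2$, $M=\lfloor\log n/(100K)\rfloor$ and $\theta_0=e^{-8KM}$. Then
\eqref{eq:delta} gives $\delta\le Cu\theta_0e^{-c_1M^\beta}$. Choose $u$ so that
$u\theta_0=n^{-1/2}e^{c_1M^\beta/2}$. Then $A\le n^{-1/2}e^{15KM}\to0$ and
$n\delta^2\le Ce^{-c_1M^\beta}$. This proves the lower bounds in (1) and (2).

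Suppose $\beta>1$, which happens only in the Jacobi model. Take
\[
M=\big\lceil(\log n/c_1)^{1/\beta}\big\rceil,\qquad r=\big\lceil\sqrt{\log n/M}\,\big\rceil,
\qquad u=e^{-4KrM},\qquad\theta_0=\frac{n^{-1/r}}{4\zeta_{8M}} .
\]
For large $n$ we have $r\le M$, so Lemma~\ref{lem:interp} applies. Also $A\to0$ and
$\delta\le C/n$. Finally, $u\theta_0\ge\exp(-C\sqrt{M\log n})$, and $\sqrt{M\log n}$ is of
order $(\log n)^{(1+\beta)/(2\beta)}$. This proves the lower bound in (3).\qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:rates}: upper bounds.}
Use the estimator of Lemma~\ref{lem:seq}(2). Label the true and estimated parameters
$(\theta_1,\phi_1)$ and $(\theta_2,\phi_2)$, in the order that makes
$\varepsilon=\theta_1-\theta_2\ge0$. We may assume $\varepsilon>0$. Let $\delta$ now denote the
maximum in Lemma~\ref{lem:seq}(2). We bound $\varepsilon$ deterministically in terms of
$\delta$. Throughout, $\Lambda=\xi_M$ for an integer $M\to\infty$ chosen below.

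\smallskip
\emph{Case 1: $\beta<1$.} Put
\[
F(\lambda)=\psi_2(\lambda)-\psi_1\big((1+\varepsilon/8)\lambda\big),\qquad
d_0=\tfrac18\varepsilon\Lambda|\psi_1'(3\Lambda)| .
\]
By \eqref{eq:class}, $d_0\ge\varepsilon e^{-CM^\beta}$. We have
$\lambda_{k0}(\theta_1)=\lambda_{k0}(\theta_2)=\xi_k$ and
$\lambda_{kk}(\theta_1)\ge(1+\varepsilon/4)\lambda_{kk}(\theta_2)$. The function $\psi_1$ is
decreasing and convex. Provided $2M\le(\log n)^2$, it follows that
\[
F(\xi_k)\ge d_0-\delta,\qquad F(\lambda_{kk}(\theta_2))\le-d_0+\delta
\]
at all such points that lie in $[\Lambda,2\Lambda]$.

Both sequences have gaps at most $C\Lambda/M$ there. So $[\Lambda,2\Lambda]$ contains at least
$c_2M$ disjoint intervals, each holding a point of both kinds. Put $N_0=\lceil\log n\rceil$ and
$M=\lceil2N_0/c_2\rceil$. The function $F$ is analytic and bounded by $2$ on the right
half-plane. Its Taylor polynomial of degree $N_0$ at $3\Lambda/2$ is therefore within
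$3^{-N_0}\le1/n$ of $F$ on $[\Lambda,2\Lambda]$.

If $d_0>\delta+1/n$, this polynomial would change sign more than $N_0$ times, which is
impossible. Hence $\varepsilon\le(\delta+1/n)e^{CM^\beta}$. Taking expectations proves the
upper bound in (1).

\smallskip
\emph{Case 2: $\beta\ge1$.} By Markov's inequality, $\delta\le n^{-2/5}$ outside an event of
probability at most $n^{-1/11}$. We work on the complement of that event. Let
$M=\lfloor(c_3\log n)^{1/\beta}\rfloor$, with $c_3$ so small that
$\psi_1,\psi_2\ge n^{-1/10}$ on $[0,2\Lambda]$. Take
\[
r=1\ \text{ if }\beta=1,\qquad
r=\big\lfloor\min\big(\sqrt M,\sqrt{\log n/M}\big)\big\rfloor\ \text{ if }\beta>1 .
\]
Then $r\le M$ and $\zeta_r\le\xi_{M+1}-\xi_M$. Let $\mathcal K$ be the set of $k$ for which
$[\xi_k,\xi_{k+1}]\subset J:=[\Lambda,21\Lambda/20]$. It has between $cM$ and $M$ elements. We
call $\lambda_{km}(\theta_1)$, for $k\in\mathcal K$ and $0\le m\le r$, the nodes. They lie in
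$J$. Distinct nodes in one cluster are at least $\theta_1$ apart. Nodes in clusters $k\ne l$
are at least $|k-l|\Lambda/(2M)$ apart.

By \eqref{eq:class}, $\phi_i(\Lambda z)/\bar\phi(\Lambda)\to z^{\alpha_*}$ uniformly on
$|z-1|\le3/4$ and uniformly over $\gC$. The limit is univalent. By Rouch\'e's theorem,
$\chi=\phi_2^{-1}\circ\phi_1$ extends analytically to the disc
$\mathbb D=\{|\lambda-\Lambda|<\Lambda/2\}$ for large $n$, and $|\chi|\le2\Lambda$ there.

At the nodes,
$|\phi_1(\lambda_{km}(\theta_1))-\phi_2(\lambda_{km}(\theta_2))|\le n^{-3/10}$. Also
$\phi_2'\ge1/\Lambda$ on $(0,2\Lambda]$. Hence
$|\chi(\lambda_{km}(\theta_1))-\lambda_{km}(\theta_2)|\le n^{-1/4}$. Put
$u=\varepsilon/\theta_1$ and $F(\lambda)=\chi(\lambda)-(1-u)\lambda$. Since
$\theta_2=(1-u)\theta_1$,
\[
\big|F(\lambda_{km}(\theta_1))-u\xi_k\big|\le n^{-1/4}\qquad\text{at every node.}
\]
Thus the analytic function $F$ is almost constant on each cluster.

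Let $P$ be the Lagrange polynomial that interpolates these errors at the nodes. By the
separation of the nodes, each Lagrange basis polynomial is bounded on $\mathbb D$ by
\[
(\Lambda/\theta_1)^r\prod_{l\in\mathcal K,\ l\ne k}\Big(\frac{2M}{|k-l|}\Big)^{r+1}
\le(\Lambda/\theta_1)^re^{4M(r+1)} .
\]
So $|P|\le n^{-1/4}e^{C_4rM}\theta_1^{-r}$ on $\mathbb D$, with $C_4$ independent of $c_3$. If
this bound exceeds one, then $\varepsilon\le\theta_1\le n^{-1/(4r)}e^{C_4M}$.

Otherwise $F_0=F-P$ is bounded by $5\Lambda$ on $\mathbb D$, is real on the real axis, and
equals $u\xi_k$ at all $r+1$ nodes of cluster $k$. By Rolle's theorem, $F_0'$ has at least
$r|\mathcal K|$ zeros in $J$. By Cauchy's estimate, $|F_0'|\le20$ on the circle
$|\lambda-\Lambda|=\Lambda/4$. This circle is at distance $\Lambda/5$ from $J$, and $J$ has
length $\Lambda/20$. Dividing out the zeros and applying the maximum principle gives
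$|F_0'|\le20\cdot4^{-r|\mathcal K|}$ on $J$. The mean slope of $F_0$ between consecutive points
$\xi_k$ is $u$, so $\varepsilon\le u\le20\cdot4^{-r|\mathcal K|}$.

In either event,
\[
\varepsilon\le n^{-1/(4r)}e^{C_4M}+20e^{-crM}.
\]
For $\beta=1$, choosing $c_3\le1/(8C_4)$ gives $\varepsilon\le n^{-c}$. For $1<\beta\le2$, the
integer $r$ is of order $\sqrt{\log n/M}$ and $M=o(\log n)$. Hence
$\varepsilon\le\exp(-c\sqrt{M\log n})$. Adding the contribution of the exceptional event proves
the upper bounds in (2) and (3).\qed

\begin{thebibliography}{99}
\bibitem[A\"{\i}t-Sahalia and Mykland(2008)]{ASM}
A\"{\i}t-Sahalia, Y. and P.~A. Mykland (2008). An analysis of Hansen--Scheinkman moment
estimators for discretely and randomly sampled diffusions. \emph{Journal of Econometrics} 144,
1--26.

\bibitem[Carrasco and Florens(2000)]{CF}
Carrasco, M. and J.-P. Florens (2000). Generalization of GMM to a continuum of moment
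conditions. \emph{Econometric Theory} 16, 797--834.

\bibitem[Chorowski and Trabs(2016)]{CT}
Chorowski, J. and M. Trabs (2016). Spectral estimation for diffusions with random sampling
times. \emph{Stochastic Processes and their Applications} 126, 2976--3008.

\bibitem[Conley et~al.(1997)]{CHLS}
Conley, T.~G., L.~P. Hansen, E.~G.~J. Luttmer and J.~A. Scheinkman (1997). Short-term interest
rates as subordinated diffusions. \emph{Review of Financial Studies} 10, 525--577.

\bibitem[Guo and Li(2017)]{GL}
Guo, W. and L. Li (2017). Parametric inference for discretely observed subordinate diffusions.
arXiv:1706.05486.

\bibitem[Hansen and Scheinkman(1995)]{HS}
Hansen, L.~P. and J.~A. Scheinkman (1995). Back to the future: generating moment implications
for continuous-time Markov processes. \emph{Econometrica} 63, 767--804.

\bibitem[Hansen et~al.(1998)]{HST}
Hansen, L.~P., J.~A. Scheinkman and N. Touzi (1998). Spectral methods for identifying scalar
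diffusions. \emph{Journal of Econometrics} 86, 1--32.

\bibitem[Ibragimov and Has'minskii(1981)]{IH}
Ibragimov, I.~A. and R.~Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic
Theory}. Springer.

\bibitem[Kessler(2000)]{Kessler}
Kessler, M. (2000). Simple and explicit estimating functions for a discretely observed
diffusion process. \emph{Scandinavian Journal of Statistics} 27, 65--82.

\bibitem[Kessler and S{\o}rensen(1999)]{KS}
Kessler, M. and M. S{\o}rensen (1999). Estimating equations based on eigenfunctions for a
discretely observed diffusion process. \emph{Bernoulli} 5, 299--314.

\bibitem[Koornwinder(1975)]{Koornwinder}
Koornwinder, T. (1975). Two-variable analogues of the classical orthogonal polynomials. In
\emph{Theory and Application of Special Functions}, 435--495. Academic Press.

\bibitem[Koshevnik and Levit(1976)]{KL}
Koshevnik, Yu.~A. and B.~Ya. Levit (1976). On a non-parametric analogue of the information
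matrix. \emph{Theory of Probability and its Applications} 21, 738--753.

\bibitem[Lindsay(1983)]{Lindsay}
Lindsay, B.~G. (1983). Efficiency of the conditional score in a mixture setting.
\emph{Annals of Statistics} 11, 486--497.

\bibitem[Roussas(1972)]{Roussas}
Roussas, G.~G. (1972). \emph{Contiguity of Probability Measures: Some Applications in
Statistics}. Cambridge University Press.

\bibitem[Szeg\H{o}(1975)]{Szego}
Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical
Society.

\bibitem[van der Vaart(1996)]{vdV}
van der Vaart, A. (1996). Efficient maximum likelihood estimation in semiparametric mixture
models. \emph{Annals of Statistics} 24, 862--878.
\end{thebibliography}
\end{document}
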